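# Exact Collapsibility for Target Variables in Chain Graphs and Log-Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimation-collapsibility allows a graphical model to be fitted on a subset of its variables without changing the maximum likelihood estimate on that subset. Wu, He and Guo characterized it for Bayesian networks in terms of completed partially directed acyclic graphs (CPDAGs). We strengthen their theorem in two directions. First, we treat all discrete block-recursive hierarchical models, including chain graph models and networks with logistic conditional distributions. Second, we separate the target variables $A$ from the retained variables $R$. We construct a set $\mathrm{cl}(A)$ and prove that the submodel on $R$ reproduces the estimate on $A$ if and only if $\mathrm{cl}(A)\subseteq R$. If one variable of $\mathrm{cl}(A)$ is omitted, no function of the remaining data reproduces that estimate. For $A=R$, the criterion is also exact for Gaussian chain graph models. The closure is computable in polynomial time.

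## 1 Introduction

A large graphical model is often used to study a few variables. It is then natural to discard most columns of the data and fit a submodel. When this leaves the maximum likelihood estimate (MLE) on the retained variables unchanged, the model is called *estimation-collapsible* onto them.

Wu, He and Guo [1, Theorem 1] proved, under a non-triviality assumption, that a Bayesian network is estimation-collapsible exactly when the discarded vertices form a sequential $c$-simplicial set of its CPDAG. Two restrictions remain.

The first concerns the model. A CPDAG cannot express a general mixture of directed and undirected dependence, or restrictions within a conditional table. For example, if one table is a logistic regression, the criterion for the underlying graph can accept a submodel whose estimate of a probability is off by almost $1/2$ (Example 2).

The second concerns the target. The criterion asks for agreement on *all* retained variables, although some are retained only to help estimate the others. A smaller set might preserve the estimate on the targets alone. This leads to our question:

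*Exactly which variables are needed to compute the maximum likelihood estimate of a given marginal?*

Our contributions are as follows.

- In Section 3.1, we answer the question for every discrete block-recursive hierarchical model and every target set (Theorem 1). No non-triviality assumption is needed. The multinomial case of [1] corresponds to a DAG with unrestricted tables and $A=R$.
- Theorem 2 extends the Gaussian case of [1] to all Lauritzen–Wermuth–Frydenberg (LWF) chain graphs.
- In Section 3.2, we compute the closure in polynomial time. We also verify collapsibility for chain graphs in time $O(|V|+|E|^{3/2})$, retaining the linear bound of [1] for CPDAGs.

To our knowledge, necessity for $A\subsetneq R$ is new even for undirected graphical models. It is the main difficulty, because the MLE generally has no closed form. We prove it by following one monomial through an expansion in which every variable is rarely nonzero.

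## 2 Preliminaries and Related Works

### 2.1 Graphical terminologies

Let a finite set $V$ be partitioned into an ordered list of *blocks*. The *home* of a nonempty set is the last block that it meets.

**Definition 1.** A *block structure* $\mathcal G$ consists of such a partition and a family $F$ of nonempty subsets of $V$, called *terms*. Write $F_\tau$ for the terms with home $\tau$. We require that:

1. every singleton is a term;
2. if $T\in F_\tau$, then every subset of $T$ that meets $\tau$ is a term;
3. each block is connected by the two-element terms inside it.

The third requirement costs no generality, since splitting a block into its components does not change the model defined below. Put
$$\mathrm{pa}(\tau)=\Big(\bigcup_{T\in F_\tau}T\Big)\setminus\tau,\qquad \bar\tau=\tau\cup\mathrm{pa}(\tau),\qquad K_\tau=F_\tau\cup 2^{\mathrm{pa}(\tau)}.$$
The family $K_\tau$ is a simplicial complex on $\bar\tau$, and we call its members *faces*. Two vertices of a complex are *adjacent* if they lie in a common face. The *boundary* $\partial C$ consists of the vertices outside $C$ that are adjacent to $C$. Thus a face that meets $C$ lies in $C\cup\partial C$.

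A chain graph defines a block structure whose blocks are its chain components in a topological order. A set is a term when each of its vertices in its home is adjacent, in the graph, to all its other vertices. For a DAG, the terms of size at least two form the support of the characteristic imset [22].

### 2.2 Block-recursive models and estimation-collapsibility

Each variable takes finitely many values, and at least two. The model $\mathcal P(\mathcal G)$ consists of the distributions
$$P=\prod_\tau k_\tau,\qquad k_\tau(x_\tau\mid x_{\mathrm{pa}(\tau)})=\frac{\exp\sum_{T\in F_\tau}\theta_T(x_T)}{Z_\tau(x_{\mathrm{pa}(\tau)})},$$
where the $\theta_T$ are arbitrary real functions and $Z_\tau$ normalizes the kernel.

One block gives a hierarchical log-linear model, and a chain graph gives its positive LWF model [14]. A CPDAG has the same model as the DAGs it represents [16]. Factorizations of this kind are studied as Bayesian hypergraphs in [15].

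The data form a strictly positive probability table $Q$. Subscripts denote margins, and $U$ denotes a uniform table on the variables indicated by the context. The MLE is $\hat P[Q]=\prod_\tau\hat k_\tau$, where $\hat k_\tau$ is the unique kernel of the above form satisfying
$$(Q_{\mathrm{pa}(\tau)}\hat k_\tau)_T=Q_T\qquad(T\in F_\tau).\tag{1}$$
Indeed, $Q_{\mathrm{pa}(\tau)}\hat k_\tau$ is the MLE in the log-linear model $K_\tau$. For positive data, that MLE exists, is the unique member matching all face margins, and is continuous in $Q$ [14, Chapter 4]. By continuity, restricting to rational tables would change none of our statements.

The submodel on $R$ keeps the terms contained in $R$ and the components of the sets $\tau\cap R$. For a chain graph, it is the model of the induced subgraph. Denote its MLE by $\hat P^R$.

**Definition 2.** For $A\subseteq R\subseteq V$, the model is *$A$-collapsible onto $R$* if
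$$\hat P[Q]_A=\hat P^R[Q_R]_A\quad\text{for every positive }Q.$$

The case $A=R$ is estimation-collapsibility.

### 2.3 Existing criteria for estimation-collapsibility

For $A=R$, criteria are known for hierarchical log-linear models [2], undirected graphical interaction models [3], DAGs [4, 5] and CPDAGs [1]. Collapsibility of a single conditional model is treated in [6, 7]. We record the result that we extend.

**Proposition 1** ([1, Theorems 1 and 2, Remark 6]). *A non-trivial DAG model is estimation-collapsible over $M$ if and only if, in its CPDAG, no arrow leaves $M$ and each connected component of $M\cap\tau$ has a complete neighborhood in $\tau$, for every chain component $\tau$.*

The smallest collapsible superset of a target is found in [8–10] for undirected graphs. Deng et al. [11] identify it for DAGs as the strong d-convex hull, and Heng et al. [12] treat the weaker notion of model collapsibility. In these works, minimality refers to preserving the fit, or the model, on the whole superset. Guo et al. [13] determine the variables needed for a different task, the asymptotically efficient estimation of an interventional mean in a DAG.

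## 3 An Exact Criterion for Target Variables

### 3.1 Closed sets

We first show that nothing is gained by replacing the submodel MLE with another function of the retained data.

**Lemma 1.** *We have $\hat P[Q_R\otimes U]=\hat P^R[Q_R]\otimes U$. Hence the model is $A$-collapsible onto $R$ if and only if $\hat P[Q]_A$ is a function of $Q_R$.*

Collapsibility therefore depends only on $\mathcal P(\mathcal G)$, and we may choose a convenient representation. The next operation adapts the merging of chain components [17].

**Lemma 2.** *Suppose that $\mathrm{pa}(\tau)$ is a term with home $\sigma$. Moving the vertices of $\tau$ into $\sigma$, with $F$ unchanged, gives a block structure with the same model. The merged block has parent set $\mathrm{pa}(\sigma)$, and the other parent sets do not change. If the structure comes from a chain graph, so does the merged structure.*

Repeated merging gives a *reduced* structure, in which no parent set is a term.

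Within a block we use the canonical convexity of hypergraphs [2, 18]. In a complex $K$, call a nonempty connected set $C$ *pendant* if $\partial C\in K$. A set is *convex* if every component of its complement is pendant.

**Lemma 3.**

*(a) Let $C,C'$ be pendant, with $C\cup C'$ connected and $C'\not\subseteq C$. Then $C'$ meets $\partial C$, we have $\partial C\subseteq C'\cup\partial C'$, and $C\cup C'$ is pendant.*

*(b) Every set $S$ has a smallest convex superset $\mathrm{conv}_K(S)$. A vertex lies outside it exactly when it belongs to a set $C$ with $C\cap S=\emptyset$ and $\partial C\in K$. Such a $C$ can be chosen pendant.*

**Definition 3.** A set $H$ is *closed* if, for every block $\tau$ that meets $H$, we have $\mathrm{pa}(\tau)\subseteq H$ and $H\cap\bar\tau$ is convex in $K_\tau$.

To construct the *closure* $\mathrm{cl}(A)$, start with $H=A$ and visit the blocks from last to first. Whenever $H$ meets the current block $\tau$, update
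$$H\leftarrow H\cup\mathrm{conv}_{K_\tau}\big((H\cap\tau)\cup\mathrm{pa}(\tau)\big).\tag{2}$$
Subsequent updates do not change $H\cap\bar\tau$, and skipped blocks remain disjoint from $H$. The result is therefore closed. Every closed superset of $A$ contains each addition, so $\mathrm{cl}(A)$ is the smallest one.

**Example 1.** Consider the chain graph with arrows $c\to b$, $b\to u$, $b'\to a$, $a\to w$ and the line $u-a$. Its reduced blocks are $\{c,b\}$, $\{b'\}$ and $\{u,a,w\}$. For the target $\{a\}$, the sweep adds the parents $b,b'$. It also adds $u$, whose boundary $\{a,b\}$ is not a face. Thus $\mathrm{cl}(\{a\})=\{a,u,b,b'\}$, which omits the ancestor $c$.

**Theorem 1.** *Let $\mathcal G$ be a reduced block structure and let $A\subseteq R\subseteq V$. The following statements are equivalent:*

1. *$\mathrm{cl}(A)\subseteq R$;*
2. *in some block structure with the same model, the union $H$ of an initial segment of blocks satisfies $A\subseteq H\subseteq R$;*
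3. *$\hat P[Q]_A$ is a function of $Q_R$;*
4. *$\mathcal P(\mathcal G)$ is $A$-collapsible onto $R$.*

*In particular, the model is estimation-collapsible onto $R$ if and only if $R$ is closed.*

By Lemmas 1 and 2, this settles the question for every block structure. It also shows that any columns sufficient to compute the fit on $A$ suffice to compute the entire fit on $\mathrm{cl}(A)$.

**Remark 1.** In a CPDAG, all vertices of a chain component have the same parents [16]. Definition 3, applied without merging, is then exactly the condition of Proposition 1. Comparing that proposition with Theorem 1 shows that merging does not change the closed sets of a CPDAG. In general merging is necessary: in $u\to a$, the set $\{a\}$ becomes closed only after merging.

For Gaussian chain graph models, take the $\theta_T$ to be quadratic forms giving integrable kernels. Take $Q$ to be the centered Gaussian law with a positive definite sample covariance, and $U$ to be standard normal.

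**Theorem 2.** *For the Gaussian model of a reduced chain graph, the implications (1)$\Rightarrow$(2)$\Rightarrow$(3)$\Leftrightarrow$(4) of Theorem 1 hold for all $A\subseteq R$. When $A=R$, all four statements are equivalent.*

Theorem 1 is proved in Appendices A–C, and Theorem 2 in Appendix D.

### 3.2 Computing the closure and verifying collapsibility

Merging changes neither $F$ nor the surviving parent sets. All merges can therefore be identified from the input.

> **Algorithm 1: Merge and sweep**
>
> **Input:** a block structure and a target $A$.
>
> 1. Link each block whose parent set is a term to the home of that term.
> 2. Merge each tree of the resulting forest into its earliest block.
> 3. Starting from $H=A$, apply (2) from the last block to the first.
> 4. Return $H$.

When $A=R$, no hull needs to be computed. For each reduced block $\tau$ that meets $R$, it suffices to check that $\mathrm{pa}(\tau)\subseteq R$ and that the boundary in $K_\tau$ of each component of $\tau\setminus R$ is a term. Such a boundary meets $\tau$ by connectivity, so it is a face exactly when it is a term.

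**Theorem 3.**

*(a) Algorithm 1 runs in polynomial time if the input is a chain graph or lists the maximal members of each $F_\tau$.*

*(b) For a chain graph with $n$ vertices, $m$ edges and chain components of size at most $s$, estimation-collapsibility can be decided in time $O(n+m\min\{s,\sqrt m\})$. For DAGs and CPDAGs, the time is $O(n+m)$.*

**Remark 2.** A linear bound for all chain graphs would detect triangles in time $O(n^2)$, by a reduction of the kind used for simplicial vertices in [21]. Given a graph $G$, put its complement on $R=V(G)$. For each vertex $u$, add a new vertex joined to the $G$-neighbors of $u$. Then $R$ is closed exactly when $G$ is triangle-free.

## 4 Examples

Two exact examples illustrate the two extensions.

**Example 2 (a logistic table).** Take the complete DAG on $1<2<3<4$, with values $\pm1$. Let variable 3 follow a logistic regression on variables 1 and 2 without interaction, and leave the other tables unrestricted. The CPDAG is complete, so its criterion accepts every subset. However, $\{1,2,3\}$ is not a term, and $\mathrm{cl}(\{4\})=V$.

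For $0<\varepsilon<1$, let
$$Q(x)=\tfrac1{16}(1+\varepsilon x_1x_2x_3)(1+\varepsilon x_1x_2x_3x_4).$$
By (1), the fit on the first three variables is uniform, so $\hat P(X_4=1)=1/2$. The submodel on $\{1,2,4\}$ is saturated and gives $(1+\varepsilon^2)/2$.

**Example 3 (a variable needed indirectly).** Take the undirected complete bipartite graph with parts $\{x,y\}$ and $\{a,a',v\}$, and let $A=\{a,a'\}$. The vertex $v$ lies on no induced path between the targets. Nevertheless, a convex set containing $A$ must contain $x,y$, and then $v$. By Theorem 1, the fitted table of $(X_a,X_{a'})$ cannot be computed without observing $X_v$.

## 5 Conclusion

In a discrete block-recursive hierarchical model, the variables needed to compute a fitted marginal are exactly those in the closure of its targets. This extends the CPDAG criterion to a much larger class of models and to arbitrary targets within the retained set.

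For Gaussian models we have proved necessity only when $A=R$. Our results concern exact equality of estimates. They do not exclude asymptotically efficient estimators that use fewer variables.

## References

[1] W. Wu, S. He and J. Guo. DSCS: Fast CPDAG-based verification of collapsible submodels in high-dimensional Bayesian networks. *NeurIPS*, 2025.

[2] S. Asmussen and D. Edwards. Collapsibility and response variables in contingency tables. *Biometrika*, 70:567–578, 1983.

[3] M. Frydenberg. Marginalization and collapsibility in graphical interaction models. *Ann. Statist.*, 18:790–805, 1990.

[4] S.-H. Kim and S.-H. Kim. A note on collapsibility in DAG models of contingency tables. *Scand. J. Statist.*, 33:575–590, 2006.

[5] X. Xie and Z. Geng. Collapsibility for directed acyclic graphs. *Scand. J. Statist.*, 36:185–203, 2009.

[6] V. Didelez and D. Edwards. Collapsibility of graphical CG-regression models. *Scand. J. Statist.*, 31:535–551, 2004.

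[7] B. Liu and J. Guo. Collapsibility of conditional graphical models. *Scand. J. Statist.*, 40, 2013.

[8] D. Madigan and K. Mosurski. An extension of the results of Asmussen and Edwards on collapsibility in contingency tables. *Biometrika*, 77:315–319, 1990.

[9] X. Wang, J. Guo and X. He. Finding the minimal set for collapsible graphical models. *Proc. Amer. Math. Soc.*, 139:361–373, 2011.

[10] P. Heng, S. He, Y. Sun and J. Guo. Revisiting Madigan and Mosurski: Collapsibility via minimal separators. arXiv:2510.09024, 2025.

[11] Y. Deng, Y. Sun, Z. Li and H. Liu. Estimate collapsibility of causal effects in completed partial DAGs via strong d-convex hulls. arXiv:2606.08941, 2026.

[12] P. Heng, Y. Sun and J. Guo. Structural dimension reduction in Bayesian networks. arXiv:2601.08236, 2026.

[13] F. R. Guo, E. Perković and A. Rotnitzky. Variable elimination, graph reduction and the efficient g-formula. *Biometrika*, 110, 2023.

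[14] S. L. Lauritzen. *Graphical Models*. Clarendon Press, 1996.

[15] M. A. Javidian, L. Lu, M. Valtorta and Z. Wang. On a hypergraph probabilistic graphical model. arXiv:1811.08372, 2018.

[16] S. A. Andersson, D. Madigan and M. D. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. *Ann. Statist.*, 25:505–541, 1997.

[17] M. Studený, A. Roverato and Š. Štěpánová. Two operations of merging and splitting components in a chain graph. *Kybernetika*, 45, 2009.

[18] F. M. Malvestuto. Canonical and monophonic convexities in hypergraphs. *Discrete Math.*, 309, 2009.

[19] T. Morita and K. Hiroike. A new approach to the theory of classical fluids. III. *Progr. Theoret. Phys.*, 25, 1961.

[20] R. E. Tarjan and M. Yannakakis. Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM J. Comput.*, 13:566–579, 1984.

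[21] D. Kratsch and J. Spinrad. Between $O(nm)$ and $O(n^\alpha)$. *SIAM J. Comput.*, 36, 2006.

[22] R. Hemmecke, S. Lindner and M. Studený. Characteristic imsets for learning Bayesian network structure. *Int. J. Approx. Reason.*, 53, 2012.

## A Proofs of the Lemmas and of Sufficiency

**Proof of Lemma 1.** For each block $\tau$, multiply the fitted submodel kernels on $\tau\cap R$ by the uniform law on $\tau\setminus R$. This is an admissible kernel. For the data $Q_R\otimes U$, equation (1) at $T$ reduces to equality of the margins on $T\cap R$. If $T\cap R$ meets $\tau$, this is a likelihood equation of the submodel. Otherwise $T\cap R\subseteq\mathrm{pa}(\tau)$, and it holds automatically.

If $\hat P[Q]_A$ depends only on $Q_R$, it therefore equals $\hat P[Q_R\otimes U]_A=\hat P^R[Q_R]_A$. The converse is immediate. ∎

**Proof of Lemma 2.** The terms whose home is the merged block are $F_\sigma\cup F_\tau$. Suppose that a subset of such a term meets $\sigma\cup\tau$. If it meets $\tau$, it belongs to $F_\tau$. Otherwise it meets $\sigma$ and lies in a member of $F_\sigma$, because $\mathrm{pa}(\tau)\in F_\sigma$. In both cases it is a term. The merged block is connected because $\mathrm{pa}(\tau)$ meets $\sigma$. Its parents are as stated because $\mathrm{pa}(\tau)\setminus\sigma\subseteq\mathrm{pa}(\sigma)$.

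In $k_\sigma k_\tau$, absorb $-\log Z_\tau$ into $\theta_{\mathrm{pa}(\tau)}$. This gives a kernel of the merged block. Conversely, summing a merged kernel over $x_\tau$ creates a factor $Z_\tau$, which can be absorbed in the same way. The merged kernel thus factors as $k_\sigma k_\tau$.

For a chain graph, replace the arrows from $\sigma$ to $\tau$ by lines. The adjacency rule for terms could change only for sets with former home $\tau$, where it now also applies to their vertices in $\sigma$. But for $T\in F_\tau$ we have $T\setminus\tau\subseteq\mathrm{pa}(\tau)\in F_\sigma$. Those vertices are therefore already adjacent to the rest of $T$. ∎

**Proof of Lemma 3.** (a) By connectivity, some vertex of $C'\setminus C$ is adjacent to $C$. The face $\partial C$ thus meets $C'$ and lies in $C'\cup\partial C'$. Hence $\partial(C\cup C')\subseteq\partial C'$.

(b) Let $N$ be the union of all pendant sets disjoint from $S$. By (a), the maximal such sets are the components of $N$, so the complement of $N$ is convex. The complement of any convex superset of $S$ lies in $N$. Finally, if $\partial C$ is a face, then each component of $C$ is pendant. ∎

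**Proof of (1)$\Rightarrow$(2)$\Rightarrow$(3)$\Leftrightarrow$(4) in Theorem 1.** Assume (1) and put $H=\mathrm{cl}(A)$. Keep $F$, and replace each block $\tau$ that meets $H$ by $\tau\cap H$, followed by the components $C$ of $\tau\setminus H$.

Each $\partial C$ is a face that meets $\tau$, so it is a term with home $\tau\cap H$. The set $\tau\cap H$ is connected, since a path through $C$ can be shortened using this face. We thus have a block structure with $\mathrm{pa}(C)=\partial C$. Merging recovers $\mathcal G$, so the model is unchanged. The blocks inside $H$ have all their parents in $H$ and can be moved to the front. This proves (2).

Under (2), $\hat P[Q]_H$ is the product of the fitted kernels of the blocks in $H$. Their likelihood equations involve only $Q_H$, which gives (3). Lemma 1 gives (3)$\Leftrightarrow$(4). ∎

## B A Low-Density Expansion

In this appendix all variables take values in $\{0,1\}$. Fix a block $\tau$, and write
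$$B=\mathrm{pa}(\tau),\qquad K=K_\tau,\qquad \chi(x_B)=\prod_{b\in B}(2x_b-1).$$
Let $1_S$ be the event that all variables in $S$ equal 1, and abbreviate $z^S=\prod_{u\in S}z_u$.

For a nonempty $S\subseteq\tau$, a positive product law $p$ on $B$, and an admissible kernel $k$ for $\tau$, define
$$\lambda_0=\sum_{x_B}p(x_B)\,k(1_S\mid x_B),\qquad \lambda_1=p(1_B)\sum_{x_B}\chi(x_B)\,k(1_S\mid x_B).$$
Put $S_0=S$ and $S_1=S\cup B$.

**Lemma B.1.** *Let $i\in\{0,1\}$ and $v\in\tau\setminus S$. Suppose that, as $p$ and $k$ vary, $\lambda_i$ is a function of the margins $(pk)_T$ with $T\in K$ and $v\notin T$. Then there are a set $C\subseteq\bar\tau\setminus S_i$ containing $v$ and a face $T_*$ such that every member of $F_\tau$ that meets $C$ lies in $C\cup T_*$.*

The change of variables below is modeled on the reduction of cluster expansions in statistical mechanics [19]. We use no result from that theory.

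**Proof.** *Step 1: local series.* Let $F^+=\{E\in F_\tau:|E|\ge2\}$. Take $p(X_b=1)=z_b$ and
$$k(x_\tau\mid x_B)=\frac1{Z(x_B)}\prod_{u\in\tau}z_u^{x_u}\prod_{E\in F^+}(1+y_Ex^E).$$
These are admissible for small $z>0$ and small $y$. Since $Z=1$ at $z=0$, all probabilities extend to convergent power series at $(z,y)=(0,0)$.

Call a series *$T$-local* if each of its monomials that contains $y_E$ also contains $z_u$ for every $u\in E\setminus T$. Equivalently, for each $u\notin T$, setting $z_u=0$ removes all dependence on the $y_E$ with $u\in E$. This property is preserved by sums, products, inverses of units, and enlarging $T$.

The moment $\mu_T=(pk)(1_T)$ is divisible by $z^T$, and $\mu_T/z^T$ is $T$-local. Indeed, for $u\notin T$, setting $z_u=0$ leaves only configurations with $x_u=0$, both in the sum and in the normalizing constants that occur in it. Likewise, $\lambda_i$ is $\emptyset$-local and divisible by $z^{S_i}$. For $\lambda_1$ and $u\in B$, locality holds because the series vanishes at $z_u=0$.

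*Step 2: moment coordinates.* Define
$$\rho_u=\mu_{\{u\}}\quad(u\in\bar\tau),\qquad \gamma_T=\mu_T/\rho^T-1\quad(T\in F^+).$$
The series $\rho_u/z_u$ is $\{u\}$-local and equals 1 at $z=0$. Hence $\gamma_T$ is a $T$-local series, and
$$\gamma_T\big|_{z=0}=\prod_{E\in F^+,\,E\subseteq T}(1+y_E)-1.$$
The Jacobian of $(z,y)\mapsto(\rho,\gamma)$ at the origin is triangular with unit diagonal. By the analytic inverse function theorem, $\lambda_i=\Lambda(\rho,\gamma)$ for a convergent series $\Lambda$. It has three properties.

(a) *$\Lambda$ is divisible by $\rho^{S_i}$.* This holds because $\rho_u=0$ exactly when $z_u=0$.

(b) *A monomial of $\Lambda$ that contains $\gamma_T$ contains every $\rho_u$ with $u\in T$.* Fix $u$ and set $z_u=0$. By locality, $\lambda_i$ and the new coordinates whose indices avoid $u$ depend only on the old coordinates whose indices avoid $u$. This smaller coordinate change is again invertible. Thus $\Lambda|_{\rho_u=0}$ involves no $\gamma_T$ with $u\in T$.

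(c) *$\Lambda$ does not involve $\rho_v$.* For $T\subseteq B$ we have $\mu_T=\rho^T$. Varying only $\rho_v$ therefore fixes $\mu_T$ for every face $T$ that avoids $v$. These moments determine the corresponding margins. By hypothesis, $\partial\Lambda/\partial\rho_v$ vanishes for small $\rho>0$ and small $\gamma$, and hence identically.

*Step 3: a monomial that does not cancel.* We claim that
$$\mathfrak m=z^{\bar\tau}\prod_{E\in F^+}y_E$$
has coefficient 1 in $\lambda_i$. Every $b\in B$ belongs to some $E\in F^+$, and $y_E$ is absent from $k(\cdot\mid x_B)$ when $x_b=0$. So only the all-ones value of $x_B$ contributes, and its weight is $z^B$ in both $\lambda_0$ and $\lambda_1$. Now
$$k(1_S\mid 1_B)=\frac{\sum_{S\subseteq J\subseteq\tau}\omega(J)}{1+\sum_{\emptyset\ne J\subseteq\tau}\omega(J)},\qquad \omega(J)=z^J\prod_{E\in F^+,\,E\subseteq J\cup B}(1+y_E).$$
Expanding the reciprocal of the denominator gives products $(-1)^r\omega(J_0)\cdots\omega(J_r)$ over nonempty sets. For such a product to contribute, these sets must partition $\tau$, and each $E\cap\tau$ must lie in one part. Since $\tau$ is connected, this forces $r=0$ and $J_0=\tau$. The claim follows.

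*Step 4: extracting $C$.* By Step 3, some monomial of $\Lambda$ produces $\mathfrak m$ on substitution. Since $\mathfrak m$ is square-free, its $\rho$-part is $\rho^I$ for a set $I$. By (a)–(c), we have $S_i\subseteq I$ and $v\notin I$, and each of its factors $\gamma_T$ has $T\subseteq I$. Writing $\rho_u=z_u(\rho_u/z_u)$, we obtain
$$\mathfrak m=z^I\,\mathfrak m_1\cdots\mathfrak m_\ell,$$
where each $\mathfrak m_j$ is a monomial of a $T_j$-local series for some face $T_j\subseteq I$.

Let $C_j$ be the set of $u$ such that $z_u$ divides $\mathfrak m_j$. These sets are disjoint and cover $\bar\tau\setminus I$. Choose $j$ with $v\in C_j$, and let $E\in F^+$ meet $C_j$. The variable $y_E$ divides some $\mathfrak m_h$, so locality gives $E\subseteq C_h\cup T_h$. As $T_h\subseteq I$, this forces $h=j$. Take $C=C_j$ and $T_*=T_j$. ∎

## C Proof of Necessity in Theorem 1

Say that $v$ is *needed for $A$* if two positive tables agree on $V\setminus\{v\}$ but their fits differ on $A$. To prove (3)$\Rightarrow$(1), it suffices to show that every $v\in\mathrm{cl}(A)\setminus A$ is needed.

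We may assume that all variables are binary. In general, map each state space onto $\{0,1\}$, and lift a binary table by spreading each cell uniformly over its preimage. Lifting is injective, commutes with margins and preserves admissible kernels. By (1) it commutes with fitting, so witnesses lift.

We use induction on the number of blocks, with nothing to prove for the empty structure. Let $\tau$ be the last block, and keep the notation $B,K,\chi$ of Appendix B. Primes refer to the reduced structure on $V'=V\setminus\tau$.

If $A\cap\tau=\emptyset$, then $\mathrm{cl}(A)=\mathrm{cl}'(A)$, and we multiply the inductive witnesses by a uniform table. Otherwise fix $a\in A\cap\tau$ and put $A'=(A\setminus\tau)\cup B$. By (2),
$$\mathrm{cl}(A)=\mathrm{cl}'(A')\cup\mathrm{conv}_K\big((A\cap\tau)\cup B\big).\tag{3}$$

**Claim 1.** *For each $\xi\in\{0,1\}^B$, the indicator of $x_B=\xi$ is a limit of functions $k(X_a=1\mid x_B)$ with $k$ admissible.*

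Let $N(x)$ count the terms $\{u,u'\}\subseteq\tau$ with $x_u\ne x_{u'}$, together with the terms $\{u,b\}$, $u\in\tau$, $b\in B$, with $x_u=1$ and $x_b\ne\xi_b$. Take $k\propto\exp\{t(x_a-2N(x))\}$.

A nonconstant $x_\tau$ has exponent at most $-t$, by connectivity. The all-zeros configuration has exponent 0. The all-ones configuration has exponent $t$ if $x_B=\xi$, and at most $-t$ otherwise. Letting $t\to\infty$ proves the claim.

**Claim 2.** *Let $Q$ be a positive table on $\bar\tau$ with $Q_B=p+\varepsilon\chi$, where $p$ is a positive product law and $\varepsilon=0$ if $B=\emptyset$. Let $\hat k[Q]$ be the fitted kernel of $\tau$. Then, for $S\subseteq\tau$,*
$$\hat P[Q\otimes U](1_S)=\sum_{x_B}p(x_B)\,\hat k[Q](1_S\mid x_B).\tag{4}$$

It suffices to show that the fit on $V'$ is $p\otimes U$. We check (1) for a term $T$ with home $\sigma\ne\tau$. If $B\not\subseteq T$, the perturbation $\chi$ sums out and both sides equal $(p\otimes U)_T$. If $B\subseteq T$, then $B\cap\sigma=\emptyset$, since otherwise $B$ would be a term, contrary to reducedness. Both sides then equal $Q_B\otimes U$. This proves the claim.

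For a table $Q$ on $\bar\tau$ and $v\in\bar\tau$, write $Q^*=Q_{\bar\tau\setminus\{v\}}\otimes U$. By (3), there are three cases.

**Case 1: $v\in\mathrm{cl}'(A')\setminus A'$.** By induction, there are tables on $V'$ that agree off $v$ and whose fits $P_1,P_2$ differ on $A'$. Multiply both tables by the same admissible kernel $k$. Since $v\notin B$, the results still agree off $v$, and their fits are $P_1k$ and $P_2k$. If these agreed on $(A\setminus\tau)\cup\{a\}$ for every $k$, Claim 1 would give $(P_1)_{A'}=(P_2)_{A'}$. Hence $v$ is needed.

**Case 2: $v\in B$.** By Claim 1, choose $k$ with
$$\delta=\sum_{x_B}\chi(x_B)\,k(X_a=1\mid x_B)\ne0.$$
Let $p$ be uniform and $Q=(p+\varepsilon\chi)k$, with $\varepsilon\ne0$ small. By (4), the fitted probability of $X_a=1$ is $Q(X_a=1)-\varepsilon\delta$. On the other hand, $Q^*_B=p$. By (4) and the likelihood equation for $\{a\}$, the fitted probability from $Q^*$ is $Q^*(X_a=1)=Q(X_a=1)$. Hence $v$ is needed.

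**Case 3: $v\in\tau$.** Suppose that $v$ is not needed. Choose an inclusion-minimal $S\subseteq A\cap\tau$ with $v\in\mathrm{conv}_K(S\cup B)$. Every face is convex, so $S\ne\emptyset$.

By assumption, the right side of (4) is unchanged when $Q$ is replaced by $Q^*$. Also, $\hat k[Q^*]$ depends only on the margins $Q_T$ with $T\in K$ and $v\notin T$.

*Case 3a: $v\notin\mathrm{conv}_K(S)$.* Then $B\ne\emptyset$. Apply the implication (1)$\Rightarrow$(3), already proved, to the one-block model $K$. It shows that
$$\sum_{x_B}(p+\varepsilon\chi)(x_B)\,\hat k[Q](1_S\mid x_B)$$
is also unchanged on replacing $Q$ by $Q^*$. Subtract (4) and divide by $\varepsilon\ne0$. Taking $Q=(p+\varepsilon\chi)k$ and letting $\varepsilon\to0$ gives
$$\sum_{x_B}\chi(x_B)\,k(1_S\mid x_B)=\sum_{x_B}\chi(x_B)\,\hat k[(pk)^*](1_S\mid x_B).$$
Since $p=(pk)_B$ is itself a face margin avoiding $v$, Lemma B.1 applies with $i=1$.

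The resulting set $C$ contains $v$ and avoids $S\cup B$. As $C\subseteq\tau$, every face that meets $C$ belongs to $F_\tau$, so $\partial C\subseteq T_*$. By Lemma 3(b), this contradicts $v\in\mathrm{conv}_K(S\cup B)$.

*Case 3b: $v\in\mathrm{conv}_K(S)$.* Singletons are convex and $v\notin S$, so $|S|\ge2$. By minimality, for each $s\in S$ there is a pendant set $C_s\ni v$ that avoids $(S\setminus\{s\})\cup B$. It contains $s$, because $v\in\mathrm{conv}_K(S\cup B)$.

For $s\ne s'$, Lemma 3(a) shows that $\partial C_s$ meets $C_{s'}\subseteq\tau$ and lies in $C_{s'}\cup\partial C_{s'}$. Thus $D=\bigcup_sC_s$ satisfies
$$S\cup\{v\}\subseteq D\subseteq\tau,\qquad \partial D\subseteq\partial C_s\in F_\tau\quad(s\in S).$$
Put $W=D\cup\partial D$. Any two adjacent vertices of $W$ lie in a common member of $F_\tau$. This is clear if one is in $\tau$, and otherwise both are in $\partial D$.

Equation (4), with $\varepsilon=0$ and $Q=pk$, shows that Lemma B.1 applies with $i=0$. Take its sets $C,T_*$ and let $C'=C\cap W$. Then $C'$ contains $v$, avoids $S$, and satisfies $\partial C'\cap W\subseteq T_*$.

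If $C'\subseteq D$, then $\partial C'\subseteq W$, so $\partial C'\subseteq T_*$. Otherwise $C'$ meets the face $\partial D$, so $\partial D\subseteq C'\cup T_*$. Every vertex of $W$ with a neighbor outside $W$ lies in $\partial D$. Hence $C'\cup(\bar\tau\setminus W)$ has its boundary in $T_*$.

Either way, $v$ belongs to a set that avoids $S$ and whose boundary is a face. By Lemma 3(b), this contradicts $v\in\mathrm{conv}_K(S)$. ∎

## D Proofs of Theorems 2 and 3

**Proof of Theorem 2.** For positive definite data, the MLE of an undirected Gaussian graphical model is its unique member matching all clique margins [14, Chapter 5]. Hence (1) still characterizes the fit. Each $\log Z_\tau$ is a quadratic form plus a constant, so Appendix A applies unchanged.

It remains to show that collapsibility fails when $A=R$ is not closed. By (1), if the data have zero covariance on every edge, the fit is the product of the univariate margins. We use this fact in both cases below.

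*Suppose that a block $\tau$ containing some $a\in R$ has nonadjacent parents $v,b$ with $v\notin R$.* Give the variables before $\tau$ unit variances, covariance $\varepsilon\ne0$ between $v$ and $b$, and no other correlations. Make the variables after $\tau$ independent standard normals. On $\tau$ use
$$k\propto\exp\big(-\tfrac12x_\tau^\top\Omega x_\tau+x_\tau^\top\Gamma x_{\mathrm{pa}(\tau)}\big),$$
where $\Omega$ is the identity minus a small positive multiple of the adjacency matrix of $\tau$, and $\Gamma$ is the 0–1 matrix of arrows into $\tau$.

By connectivity, all entries of $\Omega^{-1}\Gamma$ are positive. Let $\beta$ be its row indexed by $a$. The fit before $\tau$ is standard normal, so the fitted variance of $X_a$ is $\mathrm{Var}_Q(X_a)-2\varepsilon\beta_v\beta_b$. After replacing $X_v$ by an independent standard normal, the fit before $\tau$ equals the data, and (1) gives fitted variance $\mathrm{Var}_Q(X_a)$. The two data laws agree on $R$, so collapsibility fails.

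*Suppose that there is no such block.* We find nonadjacent $r',r\in R$ joined by a path whose interior avoids $R$.

- If a block $\tau$ that meets $R$ has a parent $v\notin R$, then $v$ is adjacent to all its other parents. Since $\mathrm{pa}(\tau)$ is not a term, it contains nonadjacent $r',r$ with $r$ in its home. Both lie in $R$ by our supposition. Use the path $r',v,r$.
- Otherwise, for some block $\tau$ that meets $R$, a component $C$ of $\tau\setminus R$ has a boundary $\partial C\subseteq R$ that is not a term. Choose nonadjacent $r',r\in\partial C$ with $r\in\tau$, and join them through $C$.

In both cases the path has a vertex from which the block order is nondecreasing toward each end. Generate a Gaussian Markov chain outward from that vertex, with nonzero correlations, and make all other variables independent. Each transition is a factor on an edge whose home contains the generated vertex. The resulting law $Q$ therefore belongs to the model, and $\hat P[Q]=Q$ correlates $r$ with $r'$. This nonadjacent pair is the only correlated pair in $Q_R$, so the submodel fit makes them independent. Collapsibility fails again. ∎

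**Proof of Theorem 3.** (a) Testing whether a set is a term takes polynomial time for either input, so only the hulls need attention.

For a chain graph, $K_\tau$ is the clique complex of the undirected graph on $\bar\tau$ obtained by completing $\mathrm{pa}(\tau)$. The smallest superset whose complementary components have complete boundaries is computable in polynomial time [9, 10].

If maximal terms are listed, every maximal face of $K_\tau$ is a listed term or $\mathrm{pa}(\tau)$. By Lemma 3(b), $v\notin\mathrm{conv}_{K_\tau}(S)$ exactly when, for some maximal face $T$, the component of $v$ in $\bar\tau\setminus(T\setminus\{v\})$ avoids $S$. This requires polynomially many graph searches.

(b) We test two batches of sets for membership in $F$: first the parent sets, and then the boundaries described in Section 3.2. There are $O(n)$ sets. Their total size is $O(m)$, since each element can be charged to an edge entering the corresponding block or component. They can be constructed in linear time.

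Merging preserves $F$, so all tests can be made in the input graph. Call the part of a set in its original home its *head*. A set with head size $h$ and $\binom h2>m$ is not a term. All remaining heads have size $O(\min\{s,\sqrt m\})$. Following the batching idea of [20], for each vertex $u$, mark its neighbors and scan every remaining set whose head contains $u$. This checks the adjacency rule in the stated time.

A DAG has $s=1$. A CPDAG can be oriented into a DAG with the same model in linear time, by maximum cardinality search on its chordal chain components [16, 20]. By Lemma 1, this does not change the answer. ∎
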